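\documentclass[preprint]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Lem}[Thm]{Lemma}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Rem}[Thm]{Remark}
\newtheorem{Ex}[Thm]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rp}{\mathbb{R}_{\ge0}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\RE}{Re}
\DeclareMathOperator{\IM}{Im}

\begin{document}
\begin{frontmatter}

\title{Funnel control when the input drives the\\ infinite-dimensional internal dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

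\begin{abstract}
We consider uncertain nonlinear systems of arbitrary relative degree whose input also excites the internal dynamics. It returns to the output equation as an echo, that is, a convolution with a finite measure, which we assume to have no singular continuous part. We prove that the unmodified funnel controller achieves prescribed performance with bounded input whenever the high-frequency gain exceeds the absolute stability threshold of this measure. For finitely many commensurate delays the threshold is exact: below it, the system class contains a plant for which no bounded input meets the objective. For measures with compact support in $(0,\infty)$, it is exact for input bounds that are independent of the tracking accuracy. As an example, we give a linear plant with a transport equation for which funnel control is feasible although no constant output feedback gain is stabilizing.
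\end{abstract}

\begin{keyword}
Funnel control, infinite-dimensional systems, input delays, absolute stability, joint spectral radius.
\end{keyword}

\end{frontmatter}

\section{Introduction}

We study funnel control for systems whose internal dynamics are driven by the input as well as by the output. The main assumption is that the instantaneous effect of the input dominates its later echo in the sense of \emph{absolute stability}.

The funnel controller is a model-free feedback which raises its gain when the tracking error approaches a prescribed boundary. It was introduced in~\cite{IRS} and extended to arbitrary relative degree in~\cite{BLR,BIR}, among others; see the survey~\cite{Survey}. Berger, Puche and Schwenninger~\cite{BPS} showed that it tolerates internal dynamics given by a bounded-input, bounded-output stable partial differential equation (PDE). Their guiding example is a transport equation with the source term $\fh(\xi)y(t)$, where $\fh$ is a finite measure and $y$ is the output. Semilinear PDEs are treated in~\cite{HHSW}.

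In these works the input does not enter the internal dynamics. When a Byrnes--Isidori form exists, this is achieved by a change of coordinates, which in infinite dimensions requires regular input and output operators~\cite{IST,HWD}. We ask what happens if the transport equation in~\cite{BPS} has a second source term $\fg(\xi)u(t)$. If $\fg$ has atoms, then the input reappears with delay and without smoothing, and the resulting term is not bounded in terms of the output. Other approaches to funnel control of PDEs rest on passivity~\cite{PRS,GHPR,HR}, or modify the controller using the wave travel time~\cite{Drill}. Our systems need not be passive, and $\fg$ is unknown to the controller.

In Section~\ref{Sec:Main} we associate a threshold $\gamma_*(\fg)\ge0$ with each finite measure $\fg$ on $(0,\infty)$ without singular continuous part. We prove that the funnel control theorem of~\cite{BLR,BPS} remains valid if the high-frequency gain exceeds $\gamma_*(\fg)$ instead of $0$. In Section~\ref{Sec:Sharp} we show that, for commensurate delays, no controller can work for the whole system class with a lower threshold. A weaker converse holds whenever $\fg$ has compact support in $(0,\infty)$.

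The threshold can be strictly smaller than those suggested by the small-gain theorem and by positive realness. Accordingly, the proof uses no energy estimate. It compares integrals of the input over time windows of many different lengths. A consequence, given in Section~\ref{Sec:Ex}, is that high-gain stabilizability is not necessary for funnel control, even for linear time-invariant plants. We know of no earlier example of this kind. Section~\ref{Sec:Concl} concludes the paper.

\subsection{Nomenclature and basic concepts}

We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, and $\sym\Gamma=\frac12(\Gamma+\Gamma^*)$. For a matrix-valued Borel measure $\fg$ on $\Rp$, we denote by $|\fg|$ its variation, by $\|\fg\|=|\fg|(\Rp)$ its total variation and by $\hat\fg$ its Laplace transform. Signals on $\Rp$ are extended by zero unless stated otherwise, and $(\fg*u)(t)=\int\fg(\mathrm{d}s)\,u(t-s)$. By $\cA$ we denote the set of measures
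\[
 \fg=\sum_{i\ge1}A_i\delta_{\tau_i}+g(s)\dd s,\qquad \tau_i>0,\quad \sum_i|A_i|<\infty,\quad g\in L^1(\Rp;\R^{m\times m}),
\]
with $A_i\in\R^{m\times m}$. The sum is the \emph{atomic part} of $\fg$. We speak of \emph{commensurate delays} if $\fg=\sum_{i=1}^nA_i\delta_{i\tau}$ for some $\tau>0$.

The \emph{joint spectral radius} of a bounded set of square matrices is $\lim_{N\to\infty}\sup|C_N\cdots C_1|^{1/N}$, where the factors range over the set. By the Berger--Wang theorem~\cite{BW}, if it exceeds $1$, then some finite product has an eigenvalue of modulus greater than $1$.

\subsection{System class}

With $\zeta=(y,\dot y,\dots,y^{(r-1)})$, we consider systems of the form
\begin{equation}\label{eq:sys}
\begin{aligned}
 y^{(r)}(t)&=f\big(d(t),T(\zeta)(t)\big)+\Gamma\big(d(t),T(\zeta)(t)\big)u(t)+(\fg*u)(t),\\
 y|_{[-h,0]}&=y^0\in\cC^{r-1}([-h,0];\R^m),
\end{aligned}
\end{equation}
where $r\ge1$, $h\ge0$ and $\fg\in\cA$. For $h=0$ the value $\zeta(0)$ is prescribed. The remaining data satisfy the assumptions of~\cite{BPS}:
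\begin{itemize}
\item[(N1)] $d\in L^\infty(\Rp;\R^{n_1})$;
\item[(N2)] $f\in\cC(\R^{n_1}\times\R^{n_2};\R^m)$;
\item[(N3)] $\Gamma\in\cC(\R^{n_1}\times\R^{n_2};\R^{m\times m})$ and $\sym\Gamma>0$ everywhere;
\item[(N4)] $T:\cC([-h,\infty);\R^{rm})\to L^\infty_{\rm loc}(\Rp;\R^{n_2})$ is causal and maps uniformly bounded sets to uniformly bounded sets. Moreover, for each $t\ge0$ and $\xi\in\cC([-h,t];\R^{rm})$ there are $\tau,\delta,c>0$ such that
\[
 \|T(\zeta_1)-T(\zeta_2)\|_{L^\infty[t,t+\tau]}\le c\,\|\zeta_1-\zeta_2\|_{L^\infty[t,t+\tau]}
\]
for all extensions $\zeta_1,\zeta_2$ of $\xi$ with $|\zeta_i-\xi(t)|<\delta$ on $[t,t+\tau]$.
\end{itemize}
Thus the only new term is the echo $\fg*u$. A bounded input history before time $0$ can be absorbed into the disturbance.

\subsection{Control objective}

Let $\Phi_k$ consist of all $\varphi\in\cC^k(\Rp;\R)$ which are bounded together with their first $k$ derivatives, are positive on $(0,\infty)$ and satisfy $\liminf_{t\to\infty}\varphi(t)>0$. Given $y_{\rm ref}\in W^{r,\infty}(\Rp;\R^m)$ and $\varphi_0\in\Phi_r$, the error $e_0=y-y_{\rm ref}$ is to satisfy $\varphi_0(t)|e_0(t)|<1$ for all $t\ge0$, while $u$ and $\zeta$ remain bounded.

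\section{Funnel control}\label{Sec:Funnel}

We use the controller of~\cite{BLR}. With $\varphi_i\in\Phi_{r-i}$, it reads
\begin{equation}\label{eq:con}
\boxed{\begin{aligned}
 u&=-k_{r-1}e_{r-1},\\
 e_{i+1}&=\dot e_i+k_ie_i,&&i=0,\dots,r-2,\\
 k_i&=(1-\varphi_i^2|e_i|^2)^{-1},&&i=0,\dots,r-1.
\end{aligned}}
\end{equation}
We have $\dot e_i=e_{i+1}-k_ie_i$ and $\dot k_i=2k_i^2(\varphi_i\dot\varphi_i|e_i|^2+\varphi_i^2e_i^\top\dot e_i)$ for $i\le r-2$. By induction,
\begin{equation}\label{eq:P}
 e_i=e_0^{(i)}+P_i,\qquad i=0,\dots,r-1,
\end{equation}
where $P_i$ is a polynomial in $e_l,k_l$ for $l<i$ and in $\varphi_l^{(j)}$ for $l+j<i$. Its derivative $\dot P_i$ is a polynomial in the same quantities, in $e_i$, and in $\varphi_l^{(j)}$ for $l+j=i$.

A \emph{solution} of~\eqref{eq:sys},~\eqref{eq:con} is a function $y\in\cC^{r-1}([-h,\omega);\R^m)$, $\omega\in(0,\infty]$, which extends $y^0$ and has the following properties on $[0,\omega)$: $y^{(r-1)}$ is locally absolutely continuous, $\varphi_i|e_i|<1$ for all $i$, and the differential equation holds almost everywhere.

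We call funnel control \emph{feasible} for~\eqref{eq:sys} if, for all $y_{\rm ref}$, $\varphi_i$ and $y^0$ with $\varphi_i(0)|e_i(0)|<1$ for $i=0,\dots,r-1$,
\begin{enumerate}
\item a solution exists, and every solution extends to a maximal one;
\item every maximal solution is global, that is, $\omega=\infty$;
\item along every maximal solution, $u$, $\zeta$ and $k_0,\dots,k_{r-1}$ are bounded.
\end{enumerate}
Boundedness of $k_i$ implies that $e_i$ keeps a positive distance from its funnel boundary $1/\varphi_i$. The following result is due to~\cite{BLR}; in this form it is \cite[Thm.~2.1]{BPS}.

\begin{Thm}\label{Thm:known}
If $\fg=0$ and (N1)--(N4) hold, then funnel control is feasible for~\eqref{eq:sys}.
\end{Thm}

The next example motivates the case $\fg\ne0$.

\begin{Ex}\label{Ex:transport}
Let $\fh$ be a finite measure on $\Rp$, let $\fg\in\cA$ and $m=1$, and consider
\begin{equation}\label{eq:transport}
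\begin{aligned}
 \dot y(t)&=z(t,0)+u(t)+d(t),\\
 \partial_tz(t,\xi)&=\partial_\xi z(t,\xi)+\fh(\xi)y(t)+\fg(\xi)u(t),\qquad z(0,\xi)=0,
\end{aligned}
\end{equation}
for $\xi\ge0$. As in~\cite[Ex.~2.2]{BPS}, the outflow is $z(\cdot,0)=\fh*y+\fg*u$. Hence~\eqref{eq:transport} has the form~\eqref{eq:sys} with $T(y)=\fh*y$.

One may try to express the echo through $y$. For $\fh=0$, $d=0$ and $\fg=\rho\delta_1$ this gives
\[
 (\fg*u)(t)=-\sum_{1\le j\le t}(-\rho)^j\,\dot y(t-j).
\]
This term is of neutral type. For any $\rho\neq0$ it cannot be bounded in terms of $\|y\|_\infty$, so Theorem~\ref{Thm:known} does not apply.
\end{Ex}

\section{A gain threshold for funnel control}\label{Sec:Main}

Exact tracking in~\eqref{eq:sys} requires solving $\Gamma u+\fg*u=w$ for a bounded signal $w$. We ask that this equation be stable uniformly over all gains above a given level. For $\gamma>0$ let
\[
 \cX_\gamma=\{X\in\R^{m\times m}\mid |2\gamma X-I|\le1\}.
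\]
This is the closure of $\{\Gamma^{-1}\mid\sym\Gamma>\gamma I\}$, and it equals $[0,1/\gamma]$ for $m=1$. For vectors $v,z$ we have
\begin{equation}\label{eq:sector}
 \gamma|v|^2\le v^\top z\quad\Longleftrightarrow\quad v=Xz\ \text{ for some }X\in\cX_\gamma.
\end{equation}
Indeed, the inequality says $|2\gamma v-z|\le|z|$. One may take $2\gamma X=I+(2\gamma v-z)z^\top/|z|^2$ if $z\ne0$, and $X=0$ otherwise.

For measurable $X:\Rp\to\cX_\gamma$, let $v=R_Xq$ denote the solution of
\begin{equation}\label{eq:zero}
 v(t)+X(t)\,(\fg*v)(t)=q(t),\qquad t\ge0.
\end{equation}
Since $\fg$ has no atom at $0$, the Neumann series for $R_X$ converges in every $L^p$ on bounded intervals.

\begin{Def}
We call $\fg\in\cA$ \emph{$\gamma$-stable} if $\sup_X\|R_X\|_{L^\infty\to L^\infty}<\infty$, where $X$ ranges over all measurable functions $\Rp\to\cX_\gamma$. The \emph{threshold} of $\fg$ is
\[
 \gamma_*(\fg)=\inf\{\gamma>0\mid\fg\text{ is $\gamma$-stable}\}.
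\]
\end{Def}

\begin{Rem}\label{Rem:gamma}
This is the classical notion of absolute stability for time-varying gains in a sector~\cite{DV,MP}; for difference equations see also~\cite{CMS}.
\begin{enumerate}
\item The sets $\cX_\gamma=\gamma^{-1}\cX_1$ decrease with $\gamma$. By a Neumann series, $\gamma$-stability survives perturbations of $\fg$ of small total variation. Hence $\fg$ is $\gamma$-stable exactly for $\gamma>\gamma_*(\fg)$.

\item Let $\gamma_c\le\|\fg\|$ be the least nonnegative number with $\gamma_cI+\sym\hat\fg(i\sigma)\ge0$ for all $\sigma\in\R$. Then $\gamma_*(\fg)\le\gamma_c$, which is the circle criterion. Indeed, by~\eqref{eq:sector} and Plancherel's theorem, $\tilde v=R_Xq-q$ satisfies
\[
 \gamma\|\tilde v\|_2^2\le\gamma_c\|\tilde v\|_2^2+\|\fg\|\,\|\tilde v\|_2\|q\|_2
\]
on every interval $[0,t]$. For $\gamma>\gamma_c$, Lemma~\ref{Lem:dom} below therefore applies with $p=2$.

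\item For commensurate delays, the homogeneous equation~\eqref{eq:zero} splits into recursions $v_j=-X_j\sum_{i=1}^nA_iv_{j-i}$. Let $C(X_j)$ be the block companion matrix which maps $(v_{j-1},\dots,v_{j-n})$ to $(v_j,\dots,v_{j-n+1})$. Then $\fg$ is $\gamma$-stable if and only if $C(\cX_\gamma)$ has joint spectral radius less than $1$. Sufficiency follows from the exponential decay of the products. Conversely, signals $q$ supported in $[0,n\tau)$ generate all initial states, and by Lemma~\ref{Lem:dom} their responses tend to zero uniformly in $X$. So all products of some fixed length have norm at most $1/2$.

\item As usual for neutral equations, arithmetic relations between the delays matter. For $m=1$ and finitely many rationally independent point delays, $\gamma_*(\fg)=\|\fg\|$, because a constant $X>1/\|\fg\|$ is already destabilizing~\cite[Ch.~9]{HV}.
\end{enumerate}
\end{Rem}

We can now state the main result. Since $\gamma_*(0)=0$, it extends Theorem~\ref{Thm:known}.

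\begin{Thm}\label{Thm:main}
Consider~\eqref{eq:sys} with (N1)--(N4) and $\fg\in\cA$. If
\begin{equation}\label{eq:gain}
 \sym\Gamma(d,\eta)>\gamma_*(\fg)I\qquad\text{for all }(d,\eta)\in\R^{n_1}\times\R^{n_2},
\end{equation}
then funnel control is feasible.
\end{Thm}

The proof needs two preparations. The first provides one convolution majorant for all the operators $R_X$. It is a uniform version of Wiener's lemma for convolution-dominated operators, cf.~\cite{Bas,Kur}. We give a direct proof in the spirit of Newman's argument~\cite{New}.

\begin{Lem}\label{Lem:dom}
Let $\fg\in\cA$, $\gamma>0$ and $p\in[1,\infty]$. Assume that $K=\sup_X\|R_X\|_{L^p\to L^p}$ is finite. Then there is a finite positive measure $\nu$ on $\Rp$ such that
\begin{equation}\label{eq:dom}
 |R_Xq|\le\nu*|q|\quad\text{a.e.}
\end{equation}
for all measurable $X:\Rp\to\cX_\gamma$ and all locally bounded $q$. Moreover, if $v$ is bounded and $X$ is $\cX_\gamma$-valued on a half-line $(-\infty,t_1]$, then
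\begin{equation}\label{eq:dom2}
 |v|\le\nu*|v+X\,(\fg*v)|\quad\text{a.e.\ on }(-\infty,t_1].
\end{equation}
\end{Lem}

\begin{proof}
\emph{Step 1}: We approximate $\fg$. Write $\fg=\fg_0+\fg_1$ with $\|\fg_1\|\le\gamma/(4K)$ and $\fg_0=\fa+g\dd s$, where $\fa$ has finitely many atoms, all in $(0,\infty)$, and $g$ is bounded with compact support. Let $R_X^0$ and $R_X^a$ be the solution operators of~\eqref{eq:zero} for $\fg_0$ and $\fa$, and let $G$ be convolution with $g$.

Denote by $L^p_\sigma$ the space with norm $\|e^{\sigma\cdot}q\|_p$. Choose $\sigma>0$ such that $\|e^{\sigma'\cdot}\fg_0-\fg\|\le\gamma/(2K)$ for $0\le\sigma'\le2\sigma$. Since $|X|\le1/\gamma$, a Neumann series shows that $R_X^0$ has norm at most $2K$ on each of these spaces $L^p_{\sigma'}$.

A \emph{word of length $n$} is an operator
\[
 V=R^0_{X_1}Y_1R^0_{X_2}\cdots Y_{n-1}R^0_{X_n},
\]
where the $X_i$ are $\cX_\gamma$-valued and the $Y_i$ are matrix functions with $|Y_i|\le1$. Let $V^a$ be the same product with $R^a$ in place of $R^0$. Below, $C$ does not depend on the word or on its length.

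\emph{Step 2}: We estimate $V^a$. Let $\Lambda$ be the set of finite sums of delays of $\fa$, including $0$. The number of its points in $[0,t]$ grows polynomially, and
\[
 (V^aq)(t)=\sum_{s\in\Lambda}B_s(t)q(t-s)
\]
with matrix functions $B_s$. From $R^0_X-R^a_X=-R^0_XXGR^a_X=-R^a_XXGR^0_X$ we obtain by telescoping
\begin{equation}\label{eq:tele}
 V-V^a=-\sum_{i=1}^nV_iX_iG\,\tilde V_i^a=-\sum_{i=1}^nV_i^aX_iG\,\tilde V_i,
\end{equation}
where $V_i$ and $\tilde V_i$ are words of lengths $i$ and $n+1-i$. In particular, $V-V^a$ is bounded from $L^1$ to $L^\infty$ on bounded intervals.

Apply $V$ to a constant vector $\xi$ supported on an interval $I$ of small length $\varepsilon$. On $I+s$ the result is $B_s\xi+O(\varepsilon)$. As $V$ has norm at most $(2K)^n$ on $L^p_{2\sigma}$, letting $\varepsilon\to0$ at Lebesgue points yields
\begin{equation}\label{eq:Bs}
 |B_s(t)|\le(2K)^ne^{-2\sigma s}\quad\text{for a.e.\ }t\ge s.
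\end{equation}
Hence $V^a$ has norm at most $C(2K)^n$ on $L^1_\sigma$ and on $L^\infty_\sigma$.

\emph{Step 3}: We estimate $V-V^a$. The operator $G$ is bounded from $L^1_\sigma$ to $L^p_\sigma\cap L^\infty_\sigma$, and from $L^p_\sigma$ to $L^\infty_\sigma$. By the second sum in~\eqref{eq:tele}, $V-V^a:L^p_\sigma\to L^\infty_\sigma$ has norm at most $Cn(2K)^n$. Thus, for every word $V$ of length $n$ and every $\cX_\gamma$-valued $X$, the operator $VXG:L^1_\sigma\to L^\infty_\sigma$ has norm at most $Cn(2K)^n$. By the first sum in~\eqref{eq:tele}, $V-V^a:L^1_\sigma\to L^\infty_\sigma$ has norm at most $Cn^2(2K)^n$. Causality gives
\[
 |(V-V^a)q|(t)\le Cn^2(2K)^n\int_0^te^{-\sigma(t-s)}|q(s)|\dd s.
\]
Together with~\eqref{eq:Bs}, we find one finite measure $\nu_0$ with $|Vq|\le n^2(2K)^n\,\nu_0*|q|$ for all words.

\emph{Step 4}: We restore $\fg_1$. Let $G_1$ be convolution with $\fg_1$. Then $R_X=\sum_{n\ge0}(-R^0_XXG_1)^nR^0_X$ in $L^p$. In the $n$th term, write each $G_1$ as an integral of shifts with respect to $|\fg_1|$ and move all shifts to the right. This only translates the coefficient functions. The term becomes $\gamma^{-n}$ times an integral, with respect to $|\fg_1|(\mathrm{d}s_1)\cdots|\fg_1|(\mathrm{d}s_n)$, of words of length $n+1$ applied to $q(\cdot-s_1-\dots-s_n)$. Therefore~\eqref{eq:dom} holds with
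\[
 \nu=\sum_{n\ge0}(n+1)^2(2K)^{n+1}\gamma^{-n}\,\nu_0*|\fg_1|^{*n},
\]
which is finite since $2K\|\fg_1\|/\gamma\le1/2$.

For~\eqref{eq:dom2}, apply~\eqref{eq:dom} with initial time $-N$. The omitted past contributes an additional forcing of size at most $\gamma^{-1}\|v\|_\infty|\fg|([t+N,\infty))$. It disappears as $N\to\infty$ by dominated convergence.
\end{proof}

The second preparation is the central estimate. If the funnel boundary were a rigid wall, then $u$ would be a contact force and would solve an equation of the form~\eqref{eq:zero} with bounded $q$. For the actual controller this fails while the error moves away from the boundary. We show that integrals of $u$ over time windows solve~\eqref{eq:zero} up to a defect, and that this defect is small for most window lengths.

\begin{Prop}\label{Prop:core}
Let $\fg\in\cA$ be $\gamma$-stable. On an interval $[0,\omega)$, let $w,\Gamma\in L^\infty$ with $\sym\Gamma\ge\gamma I$, and let $\psi\in W^{1,\infty}$ with $\inf\psi>0$. Suppose that $e$ is locally absolutely continuous, $|e|<\psi$, and
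\begin{equation}\label{eq:core}
 \dot e=w+\Gamma u+\fg*u,\qquad u=-\frac{e}{1-|e|^2/\psi^2}.
\end{equation}
Then
\[
 \|u\|_\infty\le C\big(|u(0)|+\|w\|_\infty+\|\psi\|_\infty+\|\dot\psi\|_\infty\big),
\]
where $C$ depends only on $\fg$, $\gamma$, $\|\Gamma\|_\infty$ and $\sup\psi/\inf\psi$.
\end{Prop}

\begin{proof}
The positive constants $c,C,C_1,C_2$ depend only on the listed quantities. Dividing $e,u,w,\psi$ by $\|\psi\|_\infty$, we may assume that $\|\psi\|_\infty=1$. Let $W\ge1$ be the sum in parentheses.

Extend $e,u,\psi$ to $t<0$ by their values at $0$, and $\Gamma$ by $\gamma I$. After a modification of $w$ which keeps $|w|\le CW$, equation~\eqref{eq:core} holds on $(-\infty,\omega)$, with the convolution taken over the whole past. We fix $t_1\in(0,\omega)$ and work on $(-\infty,t_1]$, where all signals are bounded. Put
\[
 \theta=\frac e\psi,\qquad x=\frac\psi2(1-|\theta|^2),\qquad a=\frac{\psi}{1-|\theta|^2},\qquad z=\fg*u.
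\]
Then $|\theta|<1$, and $x$ is comparable to the distance of $e$ from the boundary. Moreover,
\begin{equation}\label{eq:ax}
 u=-a\theta,\qquad a|\theta|^2=a-\psi,\qquad \frac cx\le a\le\frac1{2x}.
\end{equation}
From $\psi\dot\theta=w-\dot\psi\theta-a\Gamma\theta+z$ and $\dot x=\frac12\dot\psi(1-|\theta|^2)-\psi\theta^\top\dot\theta$ we obtain
\begin{align}
 \gamma a&\le\theta^\top z+\dot x+CW,\label{eq:basic}\\
 a+|z|+|\dot\theta|+|\dot x|&\le b:=C\,(a+|\fg|*a+W).\label{eq:b}
\end{align}
For $\tau>0$ write $[v]_\tau(t)=\int_{t-\tau}^tv(s)\dd s$, and let $M(\tau)=\sup_{t\le t_1}[a]_\tau(t)$. By the definition of $b$,
\begin{equation}\label{eq:bM}
 [b]_\tau\le C\big(M(\tau)+\sqrt\tau\big)\qquad\text{for }\tau\le W^{-2}.
\end{equation}

\emph{Step 1}: We show that there is a positive measure $\nu_1$, independent of $\tau$ and with $\|\nu_1\|\le C$, such that
\begin{equation}\label{eq:star}
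 [a]_\tau\le\nu_1*D_\tau,\qquad D_\tau:=\min\{[a]_\tau,x\}+[b]_\tau^2+W\tau.
\end{equation}
On $[t-\tau,t]$ we have $|\theta-\theta(t)|\le[b]_\tau(t)$. Hence
\[
 \big|[u]_\tau+[a]_\tau\theta\big|\le[b]_\tau^2.
\]
Integrating~\eqref{eq:basic} and dropping the negative term $-x(t-\tau)$ gives
\[
 \gamma[a]_\tau\le\theta^\top[z]_\tau+x+[b]_\tau^2+CW\tau.
\]
Let $\alpha=\min\{[a]_\tau,\ \gamma^{-1}\max\{\theta^\top[z]_\tau,0\}\}$. Then
\[
 0\le[a]_\tau-\alpha\le CD_\tau,\qquad \gamma|\alpha\theta|^2\le(\alpha\theta)^\top[z]_\tau.
\]
By~\eqref{eq:sector}, $\alpha\theta=X[z]_\tau$ for a measurable $\cX_\gamma$-valued function $X$. Since $[z]_\tau=\fg*[u]_\tau$, it follows that
\[
 \big|[u]_\tau+X\,(\fg*[u]_\tau)\big|=\big|[u]_\tau+\alpha\theta\big|\le CD_\tau.
\]
Lemma~\ref{Lem:dom} yields $|[u]_\tau|\le C\nu*D_\tau$. Therefore
\[
 [a]_\tau\le CD_\tau+\gamma^{-1}|[z]_\tau|\le C(\delta_0+|\fg|*\nu)*D_\tau.
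\]
This is~\eqref{eq:star}. It holds everywhere because $[a]_\tau$ and $D_\tau$ are bounded and continuous.

\emph{Step 2}: We show that, for some $\tau_*=cW^{-2}$ with $c\le1$,
\begin{equation}\label{eq:Morrey}
 [b]_\tau\le C_2\sqrt\tau\qquad\text{for }0<\tau\le\tau_*.
\end{equation}
Let $J\ge2$ be an integer to be chosen. Until it is fixed, constants do not depend on $J$. Set
\[
 Q=\sup_{0<\tau\le W^{-2}}\frac{\min\{M(\tau),1/J\}}{\sqrt\tau}.
\]
We want to bound $Q$ and may assume that $Q\ge1$. Since $M$ is Lipschitz continuous with $M(0)=0$, the supremum is attained at some $L>0$. Here $M(L)\le1/J$, as otherwise a slightly smaller argument would give a larger quotient. Using monotonicity of $M$ and~\eqref{eq:bM}, we get
\begin{equation}\label{eq:L}
\begin{gathered}
 M(L)=Q\sqrt L\le1/J,\\
 M(\tau)\le Q\sqrt\tau,\qquad [b]_\tau\le C_1Q\sqrt\tau\qquad\text{for }\tau\le L.
\end{gathered}
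\end{equation}
Define window lengths $\tau_j$ and levels $\ell_j$ by
\[
 \lambda_1=J^{-2},\quad\lambda_{j+1}=J^{-2}\lambda_j^2,\qquad\tau_j=\lambda_jL,\qquad\ell_j=2C_1Q\sqrt{\tau_j}.
\]
The sets $E_j=\{t\mid\ell_{j+1}<x(t)\le\ell_j\}$ are pairwise disjoint. We claim that
\begin{equation}\label{eq:defect}
 \min\{[a]_{\tau_j},x\}\le\sqrt{\tau_j}+2\ell_{j+1}+2[b\one_{E_j}]_{\tau_j}.
\end{equation}
Fix $t$. If $x\ge x(t)/2$ on $[t-\tau_j,t]$, then $[a]_{\tau_j}(t)\le\tau_j/x(t)$ by~\eqref{eq:ax}, and the minimum is at most $\sqrt{\tau_j}$. Otherwise $x$ passes through the whole range $[x(t)/2,x(t)]$ within this window. Then $x(t)\le2[b]_{\tau_j}(t)\le\ell_j$. So either $x(t)\le2\ell_{j+1}$, or this range lies in $(\ell_{j+1},\ell_j]$ and $x(t)/2\le[\,|\dot x|\one_{E_j}]_{\tau_j}(t)$. This proves~\eqref{eq:defect}.

For $t\le t_1$ let $I=[t-L,t]$ and $I'=[t-2L,t]$. For $v\ge0$ we have $\int_I[v]_{\tau_j}\le\tau_j\int_{I'}v$. Moreover, $[b]_{\tau_j}\le C_1/J$ by~\eqref{eq:L}. Hence
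\[
 \frac1{\tau_j}\int_ID_{\tau_j}\le\frac{L}{\sqrt{\tau_j}}+\frac{2L\ell_{j+1}}{\tau_j}+2\int_{I'\cap E_j}b+\frac{C_1}J\int_{I'}b+WL.
\]
Here $L\ell_{j+1}/\tau_j=2C_1Q\sqrt L/J$, $\int_{I'}b\le2C_1Q\sqrt L$ and $WL\le\sqrt L$. We average over $j$ and use that the $E_j$ are disjoint, as in De Giorgi's slicing argument. This gives
\begin{equation}\label{eq:avg}
 \frac1J\sum_{j=1}^J\frac1{\tau_j}\int_ID_{\tau_j}\le C\Big(\frac QJ+\lambda_J^{-1/2}\Big)\sqrt L.
\end{equation}
On the other hand,
\[
 \frac1{\tau_j}\int_I[a]_{\tau_j}\ge\int_Ia-M(\tau_j)\ge\int_Ia-\frac{Q\sqrt L}J.
\]
Now integrate~\eqref{eq:star} over $I$, divide by $\tau_j$, average over $j$, and apply~\eqref{eq:avg} to each translate $I-s$ under the integral with respect to $\nu_1(\mathrm{d}s)$. Taking the supremum over $t$ and dividing by $\sqrt L$, we obtain
\[
 Q\le CQ/J+C\lambda_J^{-1/2}.
\]
Fix $J\ge2C$. Then $Q$ is bounded by a constant. Choose $c\le1$ with $Q\sqrt c<1/J$. For $\tau\le cW^{-2}$ the definition of $Q$ gives $M(\tau)\le Q\sqrt\tau$, and~\eqref{eq:Morrey} follows from~\eqref{eq:bM}.

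\emph{Step 3}: We bound $x$ from below. Let $\tau\le\tau_*$. By~\eqref{eq:Morrey}, $|x-x(t)|\le C_2\sqrt\tau$ on $[t-\tau,t]$. With~\eqref{eq:ax} this implies
\begin{equation}\label{eq:two}
 \frac{c\tau}{x+C_2\sqrt\tau}\le[a]_\tau\le\frac{C\tau}{x}.
\end{equation}
For the upper bound, use $[a]_\tau\le\tau/x$ where $x\ge2C_2\sqrt\tau$, and $[a]_\tau\le C_2\sqrt\tau$ elsewhere. Consequently, $D_\tau\le C\min\{x,\tau/x\}+CW\tau$. For every $x>0$,
\[
 \int_0^\infty\min\{x,\tau/x\}\,\tau^{-3/2}\dd\tau=4.
\]
Since also $W\sqrt{\tau_*}\le1$, we get $\int_0^{\tau_*}D_\tau(t)\tau^{-3/2}\dd\tau\le C$ for all $t\le t_1$. By~\eqref{eq:two}, \eqref{eq:star} and Tonelli's theorem,
\[
 \frac{2c}{C_2}\log\Big(1+\frac{C_2\sqrt{\tau_*}}{x(t)}\Big)\le\int_0^{\tau_*}[a]_\tau(t)\,\tau^{-3/2}\dd\tau\le C.
\]
Thus $x\ge c/W$ and $|u|\le a\le CW$ on $(-\infty,t_1]$. The constants do not depend on $t_1$, which completes the proof.
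\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:main}]
\emph{Step 1}: We show that $u$, $\zeta$ and all gains are bounded along any solution on $[-h,\omega)$. Fix $t_0\in(0,\omega)$. By continuity it suffices to consider $[t_0,\omega)$. There each $\varphi_i$ is bounded away from zero, so each $e_i$ is bounded. As in~\cite{BLR}, for $i\le r-2$ we have
\[
 \frac12\frac{\mathrm d}{\mathrm dt}|\varphi_ie_i|^2=\varphi_i\dot\varphi_i|e_i|^2+\varphi_i^2e_i^\top e_{i+1}-(k_i-1)\le C-k_i.
\]
Hence $k_i\le\max\{k_i(t_0),C\}$. By~\eqref{eq:P}, $\zeta$ and $\dot P_{r-1}$ are bounded. By (N1) and (N4), $(d,T(\zeta))$ stays in a compact set almost everywhere. Along the solution, $f$ and $\Gamma$ are therefore bounded, and~\eqref{eq:gain} gives $\sym\Gamma\ge\gamma I$ for some $\gamma>\gamma_*(\fg)$.

With $t_0$ as initial time, $e=e_{r-1}$ satisfies~\eqref{eq:core} for $\psi=1/\varphi_{r-1}$ and the bounded signal
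\[
 w=f(d,T(\zeta))-y_{\rm ref}^{(r)}+\dot P_{r-1}+\fg*(\one_{[0,t_0)}u).
\]
By Proposition~\ref{Prop:core}, $u$ is bounded. So is $k_{r-1}\le1+\varphi_{r-1}|u|$.

\emph{Step 2}: We show existence and continuation. For $N\ge1$, compute $e_0,\dots,e_{r-1}$ and the input from $(t,\zeta)$ by~\eqref{eq:P} and~\eqref{eq:con}, but replace each $k_i$ by $1/\max\{1-\varphi_i^2|e_i|^2,1/N\}$. This defines a function $u_N$ on $\Rp\times\R^{rm}$. For $\zeta$ in a bounded set, $u_N$ is bounded and Lipschitz in $\zeta$, uniformly in $t$. Thus $\zeta\mapsto\big(T(\zeta),\fg*u_N(\cdot,\zeta)\big)$ satisfies (N4), and Theorem~\ref{Thm:known} applies to the auxiliary plant
\[
 y^{(r)}=f(d,T(\zeta))+\fg*u_N(\cdot,\zeta)+\Gamma(d,T(\zeta))u.
\]
Under~\eqref{eq:con}, this plant and~\eqref{eq:sys} have the same solutions as long as all gains are at most $N$.

Taking $N>\max_ik_i(0)$ gives a solution of~\eqref{eq:sys},~\eqref{eq:con}. By Zorn's lemma, every solution has a maximal extension. Suppose that a maximal solution has $\omega<\infty$. By Step~1 its gains are at most $N-1$ for some $N$. It then extends to a global solution of the auxiliary closed loop, whose gains stay below $N$ slightly beyond $\omega$. This contradicts maximality.
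\end{proof}

\section{Sharpness of the threshold}\label{Sec:Sharp}

It suffices to consider the linear plants
\begin{equation}\label{eq:lin}
 y^{(r)}(t)=w(t)+\Gamma(t)u(t)+(\fg*u)(t),\qquad\zeta(0)=0,
\end{equation}
with $w,\Gamma\in L^\infty$ and $\sym\Gamma\ge\gamma_1I$ for some $\gamma_1>0$. They belong to the class~\eqref{eq:sys}: take $d=(w,\Gamma)$, and as gain function the projection of the second component onto the closed convex set $\{\sym\Gamma\ge\gamma_1I\}$. The effort which any controller needs for the accuracy $\varepsilon$ is at least
\[
 U(\varepsilon)=\inf\{\|u\|_\infty\mid u\in L^\infty,\ \|y\|_\infty\le\varepsilon\},\qquad\inf\emptyset=\infty.
\]
If $\gamma_1>\gamma_*(\fg)$, then the funnel controller with $y_{\rm ref}=0$ and $\varphi_i\equiv1/\varepsilon$ achieves
\begin{equation}\label{eq:U}
 U(\varepsilon)\le\|u\|_\infty\le C(\|w\|_\infty+\varepsilon),
\end{equation}
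with $C$ independent of $w$ and $\varepsilon$. Indeed, dividing $y,u,w$ by $\varepsilon$ reduces the claim to $\varepsilon=1$. Then Step~1 of the preceding proof, with $t_0=0$, bounds $\dot P_{r-1}$ independently of $w$, and Proposition~\ref{Prop:core} gives~\eqref{eq:U}. Below the threshold we have the following converse.

\begin{Thm}\label{Thm:sharp}
Let $\fg\in\cA$ have compact support in $(0,\infty)$, and let $0<\gamma<\gamma_*(\fg)$.
\begin{enumerate}
\item There is a plant~\eqref{eq:lin} with $\gamma_1>\gamma$ such that $U(\varepsilon)\to\infty$ as $\varepsilon\to0$.
\item For commensurate delays, there is such a plant with periodic $\Gamma$ and $U(1)=\infty$.
\end{enumerate}
\end{Thm}

Combined with Theorem~\ref{Thm:main}, this gives an exact criterion for commensurate delays: \emph{for $\gamma\ge0$, funnel control is feasible for all systems~\eqref{eq:sys} with (N1)--(N4) and $\sym\Gamma>\gamma I$ if and only if $\gamma\ge\gamma_*(\fg)$.}

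\begin{proof}
\emph{Step 1}: We obtain exponential growth in~\eqref{eq:zero} with $X$ in the interior of $\cX_\gamma$. Let the support of $\fg$ lie in $[\tau,n\tau]$, and put $I_j=[j\tau,(j+1)\tau)$. For a set $\cY$ of matrices, let $S_N(\cY)$ be the supremum of $\|\one_{I_N}R_X\one_{I_0}\|_{L^\infty\to L^\infty}$ over all $\cY$-valued $X$.

On $I_j$, the signal $\fg*v$ depends only on the values of $v$ on $I_{j-n},\dots,I_{j-1}$. Hence $\one_{I_N}R_X\one_{I_0}$ is affine in each of $X|_{I_1},\dots,X|_{I_N}$ separately. It vanishes if $X=0$ on $n$ consecutive intervals among these.

Fix $\gamma'\in(\gamma,\gamma_*(\fg))$ and put $\beta=\gamma/\gamma'$. Given an $\cX_{\gamma'}$-valued $X$, replace it independently on each $I_j$ by $X/\beta\in\cX_\gamma$ with probability $\beta$, and by $0$ otherwise. The expectation of the resulting operator is the original one. Therefore
\[
 S_N(\cX_{\gamma'})\le\big(1-(1-\beta)^n\big)^{\lfloor N/n\rfloor}S_N(\cX_\gamma).
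\]
Next, let $\cY=\{X\mid|2\gamma X-I|\le\rho\}$ with $0<\rho<1$. Each $(I+\Delta)/(2\gamma)\in\cX_\gamma$ is the affine combination of $(I\pm\rho\Delta)/(2\gamma)\in\cY$ with weights $(1\pm1/\rho)/2$. The moduli of the weights add up to $1/\rho$, so
\[
 S_N(\cX_\gamma)\le\rho^{-N}S_N(\cY).
\]
Finally, $\sum_NS_N(\cX_{\gamma'})=\infty$, since otherwise $\fg$ would be $\gamma'$-stable. For $\rho$ close to $1$ these three facts give
\begin{equation}\label{eq:growth}
 \limsup_{N\to\infty}S_N(\cY)^{1/N}>1.
\end{equation}
The inverses of the matrices in $\cY$ form a compact set on which $\sym\Gamma\ge\gamma_1I$ for some $\gamma_1>\gamma$.

\emph{Step 2}: We show the first assertion. By~\eqref{eq:growth}, concatenating suitable functions on consecutive time intervals gives one $\cY$-valued $X$ for which $R_X$ is unbounded on $L^\infty$. By the uniform boundedness principle, $R_Xq\notin L^\infty$ for some $q\in L^\infty$. Put $\Gamma=X^{-1}$ and $w=-\Gamma q$.

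The function $U$ is nonincreasing. If it were bounded, there would be a bounded sequence of inputs whose outputs tend to zero uniformly. A weak$^*$ cluster point $u$ would satisfy $w+\Gamma u+\fg*u=0$. This means $u=R_Xq$, a contradiction.

\emph{Step 3}: We show the second assertion. Let $\fg=\sum_{i=1}^nA_i\delta_{i\tau}$. By~\eqref{eq:growth}, the set $C(\cY)$ from Remark~\ref{Rem:gamma} has joint spectral radius greater than $1$. The Berger--Wang theorem provides a periodic sequence $X_j\in\cY$ such that the product of the matrices $C(X_j)$ over one period has an eigenvalue of modulus greater than $1$. A corresponding left eigenvector yields nonzero, exponentially decaying complex row vectors $\ell_j$ with $\ell_{j-1}=\ell_jC(X_j)$ for $j\ge0$.

Let $\Gamma=X_j^{-1}$ and $w=w_j$ be constant on $I_j$. Suppose that $u$ is bounded and $\|y\|_\infty\le1$. Choose $\phi\in\cC_c^\infty(0,\tau)$ with $\int\phi=1$, and put $v_j=\int\phi(t)u(t+j\tau)\dd t$. Testing~\eqref{eq:lin} with $\phi(\cdot-j\tau)$ gives
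\[
 X_j^{-1}v_j+\sum_{i=1}^nA_iv_{j-i}=q_j,\qquad\text{where }|q_j+w_j|\le\|\phi^{(r)}\|_1.
\]
The vectors $\mathbf v_j=(v_j,\dots,v_{j-n+1})$ satisfy $\mathbf v_j=C(X_j)\mathbf v_{j-1}+EX_jq_j$ and $\mathbf v_{-1}=0$, where $E$ is the embedding into the first block. With $\lambda_j=\ell_jEX_j$ we obtain
\[
 \ell_N\mathbf v_N=\sum_{j=0}^N\lambda_jq_j.
\]
This identity holds for arbitrary $q_j$, and $\mathbf v_{n-1}$ can take any value. So some $\lambda_j$ is nonzero. For our bounded input the left-hand side tends to zero, whence
\[
 \Big|\sum_j\lambda_jw_j\Big|\le\|\phi^{(r)}\|_1\sum_j|\lambda_j|.
\]
This inequality does not involve $u$, and it fails for a suitable $w$ supported in a single interval $I_j$. For that $w$ we have $U(1)=\infty$.
\end{proof}

The threshold refers to a whole class of gains. For a single constant gain matrix, it suffices to impose it on the atomic part, and what remains is the minimum phase condition.

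\begin{Thm}\label{Thm:const}
Let $\fg\in\cA$ have atomic part $\fa$, let $\Gamma$ be constant, and consider the condition
\begin{equation}\label{eq:minphase}
 \det\big(\Gamma+\hat\fg(s)\big)\ne0\qquad\text{for }\RE s\ge0.
\end{equation}
If~\eqref{eq:minphase} holds and $\sym\Gamma>\gamma_*(\fa)I$, then funnel control is feasible for~\eqref{eq:sys} under (N1)--(N4). If~\eqref{eq:minphase} fails, then $U(1)=\infty$ in~\eqref{eq:lin} for some bounded $w$.
\end{Thm}

\begin{proof}
Choose $\gamma>\gamma_*(\fa)$ with $\sym\Gamma\ge\gamma I$, and put $G=\Gamma\delta_0+\fg$ and $G_a=\Gamma\delta_0+\fa$. Since $\fa$ is $\gamma$-stable, the convolution inverse of $G_a$ is a finite measure. Thus $G*G_a^{-1}=I\delta_0+k$ with $k\in L^1$, and $\det(I+\hat k(s))\ne0$ for $\RE s\ge0$. By the Paley--Wiener theorem~\cite[Ch.~2]{GLS}, such a measure has an inverse $I\delta_0+l$ with $l\in L^1$. Hence $(I\delta_0+l)*G=G_a$.

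Choose $l_0\in\cC_c^\infty((0,\infty);\R^{m\times m})$ so close to $l$ in $L^1$ that $\tilde\fg=\fa+(l_0-l)*G\in\cA$ is $\gamma$-stable. Convolving the first equation in~\eqref{eq:core} with $I\delta_0+l_0$ yields
\[
 \dot e=\tilde w+\Gamma u+\tilde\fg*u,\qquad\tilde w=w+l_0*w-\dot l_0*e+l_0\,e(0).
\]
Since $\tilde w$ is bounded, Proposition~\ref{Prop:core} bounds $u$. With this modification the proof of Theorem~\ref{Thm:main} applies.

Now let $\xi^*\hat G(s_0)=0$ with $|\xi|=1$ and $\RE s_0\ge0$. If $u$ is bounded and $\|y\|_\infty\le1$ in~\eqref{eq:lin}, then for $s=s_0+\sigma$ and $\sigma\downarrow0$,
\[
 \RE s\,|\xi^*\hat w(s)|\le|s|^r+|\xi^*\hat G(s)|\,\|u\|_\infty\to|s_0|^r.
\]
For $w(t)=L\xi e^{it\IM s_0}$ the left-hand side equals $L$. If $L>2|s_0|^r$, then the real or the imaginary part of this signal is the required disturbance.
\end{proof}

\begin{Rem}\label{Rem:iso}
If $m\ge2$ and $\fg=\fg_0I\in\cA$ with a scalar measure $\fg_0$, then $\gamma_*(\fg)$ equals the number $\gamma_c$ from Remark~\ref{Rem:gamma}. Indeed, each value $\lambda=-\hat\fg_0(i\sigma)$ is an eigenvalue of a real matrix $\Gamma$ with $\sym\Gamma=(\RE\lambda)I$. This matrix violates~\eqref{eq:minphase}, so $\RE\lambda\le\gamma_*(\fg)$ by Theorems~\ref{Thm:main} and~\ref{Thm:const}. For these measures the threshold is thus sharp without any assumption on the support. For $m=1$ the inequality $\gamma_*(\fg)\le\gamma_c$ can be strict, as we show next.
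\end{Rem}

\section{Example}\label{Sec:Ex}

We return to Example~\ref{Ex:transport} with $\fh=c\delta_0$ and $\fg=2\rho\delta_1+\rho^2\delta_2$, where $\rho>0$. Then $1+\hat\fg(s)=(1+\rho e^{-s})^2$. For $\gamma=1$ the companion matrices are
\[
 C(X)=\begin{pmatrix}-2\rho X&-\rho^2X\\1&0\end{pmatrix},\qquad X\in[0,1].
\]
Recursions of this type also describe overflow in digital filters, cf.~\cite{CMP}.

Since $C$ is affine, only $X\in\{0,1\}$ matter for the joint spectral radius. The matrix $C(1)$ has the double eigenvalue $-\rho$, and
\[
 C(0)C(1)^kC(0)=-k(-\rho)^{k+1}C(0),\qquad k\ge0.
\]
Splitting an arbitrary product at its factors $C(0)$, we find that the joint spectral radius equals
\[
 \rho\,\max_{k\ge1}k^{1/(k+1)}=4^{1/5}\rho.
\]
By Remark~\ref{Rem:gamma}, $\gamma_*(\fg)<1$ exactly for $\rho<4^{-1/5}\approx0.758$. In comparison, the small-gain condition $\|\fg\|<1$ requires $\rho<\sqrt2-1$, and the circle criterion requires $\rho<1/\sqrt2$. We choose $\rho=3/4$, for which $4\rho^5=243/256$.

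\begin{Prop}\label{Prop:ex}
For every $c\in\R$ and every bounded $d$, funnel control is feasible for
\begin{equation}\label{eq:ex}
 \dot y(t)=cy(t)+u(t)+\tfrac32u(t-1)+\tfrac9{16}u(t-2)+d(t).
\end{equation}
If $c$ is sufficiently large, then for every $k\in\R$ the closed loop with $u=-ky$ has a characteristic root with positive real part.
\end{Prop}

\begin{proof}
The first assertion follows from Theorem~\ref{Thm:main}. The characteristic function for $u=-ky$ is
\[
 \Delta(s)=s-c+kF(s),\qquad F(s)=\big(1+\tfrac34e^{-s}\big)^2.
\]
If $c$ is large and $k\le2c/5$, then $\Delta(c/2)<0$, so $\Delta$ has a positive real root.

Suppose that the second assertion is false. Then there are $c_n\to\infty$ and $k_n>2c_n/5$ whose characteristic functions $\Delta_n$ have no roots in $\RE s>0$. We may assume that $c_n/k_n\to\kappa\in[0,5/2]$. The range of $\RE F$ on $\RE s>0$ is the interval $(-1/16,49/16)$. Hence $F(s_0)=\kappa-i\sigma$ for some $\sigma\in\R$ and some $s_0$ with $\RE s_0>0$. Choose integers $l_n$ with $2\pi l_n/k_n\to\sigma$. Then
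\[
 k_n^{-1}\Delta_n(s+2\pi il_n)\to i\sigma-\kappa+F(s)
\]
locally uniformly in $s$. The limit is nonconstant and vanishes at $s_0$. By Hurwitz's theorem, $\Delta_n$ has a root near $s_0+2\pi il_n$ for large $n$, a contradiction.
\end{proof}

Thus, for large $c$, freezing the funnel gain at any value makes~\eqref{eq:ex} exponentially unstable. The controller~\eqref{eq:con} nevertheless keeps the error in every prescribed funnel that contains its initial value, with bounded gain and bounded input.

\section{Conclusion}\label{Sec:Concl}

We have considered funnel control for systems in which the input also drives the internal dynamics. For echoes without singular continuous part, Theorem~\ref{Thm:main} shows that the controller needs no modification once the high-frequency gain exceeds the absolute stability threshold of the echo. By Theorem~\ref{Thm:sharp}, this threshold is exact for commensurate delays. For compact support in $(0,\infty)$, it is exact for input bounds independent of the accuracy.

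Three questions are left open. We have not treated singular continuous measures; their absence is used in Lemma~\ref{Lem:dom}, but nowhere else in the proof of Theorem~\ref{Thm:main}. We do not know whether the second assertion of Theorem~\ref{Thm:sharp} extends to all of $\cA$. Finally, the constant in Proposition~\ref{Prop:core} is far too large for actuator design, and realistic input bounds would be of interest.

\end{document}
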